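# The Price of Anarchy of Quadratic Transfers with Many Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quadratic Transfers Mechanism (QTM) is a budget-balanced method for choosing one of $m$ public alternatives, in which agents buy votes at a quadratic price. Monroe and Waggoner bounded its Price of Anarchy for two alternatives and left the full analysis of $m\ge3$ open. We settle this problem. Let $T$ be the optimal welfare when individual values lie in $[0,1]$, and fix the price of votes. When values are common knowledge, the worst-case fraction of welfare lost is $T^{-1/(m-1)}$ up to a logarithmic factor, and we determine that factor and the leading constant. When values are independent and private, the Price of Anarchy tends to one if and only if $m\le3$. For every $m\ge4$ it is $\Theta(\log^4T/T)$, and a unanimous favorite can lose with probability tending to one. Finally, we find the price that repairs this failure: for $n$ agents and $T=\Theta(n)$, the threshold is of order $\sqrt n/\log^2n$.

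## 1 Introduction

Quadratic voting (Lalley and Weyl, 2018; Goeree and Zhang, 2017) lets agents express how strongly they care about a public decision by buying votes. The Quadratic Transfers Mechanism of Eguia et al. (2019, 2023) extends it to any number of alternatives. Each agent pays for the squared norm of her ballot, the payment is shared among the others, and the winner is drawn from the softmax of the tallies. The mechanism balances its budget and uses no prior.

Its worst-case welfare, however, is poorly understood. For two alternatives and commonly known values, Monroe and Waggoner (2024) prove that the equilibrium obtains at least a $1-(2/T)^{2/5}$ fraction of the optimum $T$. For $m\ge3$ their guarantee is $1/m$, and they state that fully analyzing this case is an open problem. Limit theorems for i.i.d. populations suggest that the answer should be close to one whenever $T$ is large.

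In this paper we solve the problem, for both commonly known and independent private values. Our starting point comes from federated learning. Chakarov et al. (2024) charge the same budget-balanced quadratic payment on gradient messages. They observe that the gain from a deviation is at most its size times the sensitivity of the outcome, while its cost is quadratic. A best response is therefore bounded by sensitivity divided by price, and the price can be calibrated to keep deviations harmless.

We apply this principle to every pair of alternatives. In an election the sensitivity is itself determined in equilibrium: it bounds the noise in the tallies, and the noise bounds it in return. Closing this loop gives the tight guarantee and the right price.

### 1.1 Main contributions

- For commonly known values, we determine the worst-case loss for every $m\ge2$ up to a factor $1+o(1)$ (Theorem 5.1). For $m\ge3$ this replaces $1/m$ by a guarantee tending to one. For $m=2$ it improves the loss from $O(T^{-2/5})$ to $\Theta(\log T/T)$.
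- For arbitrary independent private values and $m\le3$, we show that every Bayes–Nash equilibrium is nearly efficient (Theorem 5.2).
- For private values and $m\ge4$, we determine the Price of Anarchy up to a constant factor, jointly in $T$ and the price (Theorem 5.3). It tends to zero at a fixed price, even for i.i.d. values and symmetric equilibria. A price that depends only on the number of agents restores efficiency.

### 1.2 Related work

**Quadratic voting.** Quadratic payments for public goods go back to Groves and Ledyard (1977). Lalley and Weyl (2018) prove asymptotic efficiency of symmetric equilibria for two alternatives and a fixed value distribution. The use of anti-concentration to bound pivotality, and the fourth-root scale of the tally in a close election, come from their work. The QTM and its first-order conditions are due to Eguia et al. (2019, 2023). As summarized by Monroe and Waggoner (2024), those papers prove asymptotic efficiency for i.i.d. populations under some assumptions, and the later one introduces the device of splitting the alternatives into high and low groups, which we also use. Our bounds are uniform over the distributions, which may differ between agents and depend on $n$.

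**Payments in distributed learning.** Chakarov et al. (2024) and Chen and Wang (2026) use budget-balanced payments to limit gradient manipulation. We borrow the sensitivity argument of the former, but none of its theorems, which concern strongly convex learning and deviations from truthful play.

**Coordination failures.** Under plurality rule, a good candidate can lose because nobody expects it to be in contention (Myerson and Weber, 1993). Our inefficient equilibria are of this kind. In the QTM, Theorem 5.1 rules out such a collapse under complete information, and we show that it takes both private information and a fourth alternative.

## 2 Preliminaries

**Decision setup.** There are $n\ge2$ agents and $m\ge2$ alternatives. Agent $i$ has a value vector $v^i\in[0,1]^m$. These vectors are independent, with arbitrary distributions known to the agents. Values are *common knowledge* if all the distributions are point masses. We write
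$$V_k=\sum_iv^i_k,\qquad \bar V_k=\mathbb E V_k,\qquad T=\mathbb E\max_kV_k .$$

**The mechanism.** Agent $i$ submits a ballot $a^i\in\mathbb R^m$, and the tally is $A=\sum_ia^i$. Alternative $k$ is selected with probability $p_k=p_k(A)=e^{A_k}/Z$, where $Z=\sum_je^{A_j}$. Agent $i$ pays
$$c\Big[\|a^i\|^2-\frac1{n-1}\sum_{i'\ne i}\|a^{i'}\|^2\Big].$$
Unmarked norms are Euclidean. Following Monroe and Waggoner (2024), we assume that the price satisfies $c\ge1/2$.

**Asymptotic conventions.** Throughout,
$$\tau=\frac{T}{2c}\le T,\qquad \ell=\ln\tau .$$
The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ and $C$ involve constants that depend only on $m$. The phrase "for large $\tau$" refers to a threshold that depends only on $m$. Terms $o(1)$ vanish as $\tau\to\infty$ with $m$ fixed, uniformly in everything else.

## 3 Motivating examples

We describe the two sources of inefficiency informally, taking $c=1/2$. Appendices B and F contain the exact constructions. Both rely on the fact that equilibrium tallies sum to zero.

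### 3.1 Example with a worthless alternative

Suppose alternative 1 is slightly better than alternative 2, and alternative 3 is worthless. Consider tallies close to $(0,x,-x)$. Agents vote against 3 and in favor of the leader, and this sustains a level $x$ with $xe^{2x}\approx T$. Alternative 1 has probability about $e^{-x}$, so votes for it have little effect. It stays behind unless its welfare advantage exceeds about $e^x\approx\sqrt{T/\log T}$.

### 3.2 Example with a unanimous favorite

Now take a unanimous favorite, a compromise, and two wings. About $L^4$ agents are partisans, each privately supporting a random wing. Consider tallies close to
$$(0,\;2L,\;-L+X,\;-L-X),$$
where $X$ has standard deviation $L$. A wing nearly ties with the compromise with probability about $1/L$. Each partisan therefore buys about $1/L$ votes for her wing and as many against the other. These votes have total standard deviation $\sqrt{L^4}/L=L$, as assumed. A slight average preference for the compromise sustains its lead.

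The noise never reaches the tally of the compromise, so the favorite has probability at most about $e^{-2L}$. Once $L\approx\ln n$, almost no votes are bought for it.

## 4 Game-theoretic framework

**Strategies and utilities.** A strategy maps an agent's value to a possibly random ballot. Her utility is her value for the winner minus her payment. She cannot affect her rebate, so in a Bayes–Nash equilibrium her ballot almost surely maximizes
$$x\mapsto\mathbb E\big[p(A^{-i}+x)\big]\cdot v^i-c\|x\|^2,\qquad A^{-i}=\sum_{i'\ne i}a^{i'} .$$

**Welfare.** Payments cancel, so the welfare of an equilibrium is $W=\mathbb E[p(A)\cdot V]$.

**Definition 4.1 (Price of Anarchy).** $\mathrm{PoA}_m(T,c)$ is the infimum of $W/T$ over all $n$, all instances with optimal welfare $T$, and all their equilibria. $\mathrm{pPoA}_m(T,c)$ is the same infimum restricted to commonly known values.

We will use the known first-order conditions in the following form.

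**Lemma 4.2 (Equilibrium conditions).** *Every equilibrium is pure. A pure profile is an equilibrium if and only if, almost surely, for all $i$ and $k$,*
$$2c\,a^i_k=\sum_{j\ne k}w^i_{jk}\,(v^i_k-v^i_j),\qquad w^i_{jk}=\mathbb E[p_jp_k\mid v^i].\tag{1}$$
*In particular, $\sum_ka^i_k=0$ and $|a^i_k|\le1/4$.*

The weight $w^i_{jk}$ is the sensitivity of the contest between $j$ and $k$, as agent $i$ sees it.

## 5 Theoretical results

### 5.1 Commonly known values

**Theorem 5.1 (Exact asymptotic loss).** *For every $m\ge3$,*
$$1-\mathrm{pPoA}_m(T,c)=(1+o(1))\,\frac{m-1}{em}\Big(\frac{m-1}{\ln\tau}\Big)^{\frac{m-2}{m-1}}\tau^{-\frac1{m-1}} .$$
*For $m=2$, $\;1-\mathrm{pPoA}_2(T,c)=(1+o(1))\frac{\ln\tau}{2\tau}$.*

If the largest individual value is 1 and $c=1/2$, then $\tau$ is the *spread* of Monroe and Waggoner (2024). Our extremal instances have largest value 1, so the theorem is also tight in their parametrization.

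### 5.2 Private values

**Theorem 5.2 (At most three alternatives).** *For $m\in\{2,3\}$ and large $\tau$,*
$$1-\mathrm{PoA}_m(T,c)\lesssim\frac{\ln\tau}{\sqrt\tau}.$$

For $m=3$, Theorem 5.1 shows that the exponent $1/2$ is optimal. We do not claim that the logarithmic factor, or the rate for $m=2$, is optimal.

**Theorem 5.3 (Four or more alternatives).** *For every $m\ge4$ and large $\tau$,*
$$\mathrm{PoA}_m(T,c)\asymp\min\Big\{1,\frac{c^2\ln^4\tau}{T}\Big\}.$$
*More precisely, there are $\varepsilon,\kappa>0$, depending only on $m$, such that the following hold for large $\tau$.*

1. *Every equilibrium satisfies $W\ge\min\{\varepsilon c^2\ell^4,\ (1-\tau^{-\varepsilon})T\}$.*
2. *If $c^2\ell^4\le\kappa^2T$, there is an instance with optimal welfare $T$ and a symmetric equilibrium with $W\lesssim c^2\ell^4$. It has $\lceil4T\rceil$ agents, with i.i.d. values supported on three points. Every agent always strictly prefers the same $m-3$ alternatives to the other three, yet these are selected with probability $O(\tau^{-2})$.*

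**Discussion.** Two choices of price illustrate the theorems.

**Example 5.4 (Constant price).** Fix $c$ and let $T\to\infty$. With commonly known values, the Price of Anarchy tends to one for every $m$. With private values, it tends to one for $m\le3$ and is $\Theta(\log^4T/T)$ for $m\ge4$.

**Example 5.5 (Scaling the price with the population).** Let $m\ge4$ and $T=\Theta(n)$. If $c=o(\sqrt n/\ln^2n)$, the Price of Anarchy tends to zero. If $c=o(n)$ and $c\ge K\sqrt n/\ln^2n$ for a large enough constant $K$, it tends to one. Moreover, $T\le n$ always holds. The prior-free choice $c=\sqrt n$ therefore gives $W\ge(1-\tau^{-\varepsilon})T$ on every instance for which $T/\sqrt n$ is large.

### 5.3 Extension to a fixed distribution

The distribution in Theorem 5.3 depends on $n$. With more alternatives, this dependence can be removed.

**Proposition 5.6 (Fixed distribution).** *Fix $m\ge7$, $c\ge1/2$ and $\eta\in(0,1)$. Suppose every agent has value 1 for a common favorite, value $\eta$ for one other alternative chosen uniformly and independently, and value 0 for the rest. For all sufficiently large $n$, some symmetric equilibrium selects the favorite with probability $O(n^{-6/5})$.*

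Hence an efficiency theorem for fixed distributions must exclude some distributions. In this one, the inferior alternatives tie in expectation.

## 6 Conclusion

We determined the Price of Anarchy of the QTM by bounding votes in terms of the sensitivity of the outcome. With commonly known values the mechanism is asymptotically efficient, at a rate that slows as alternatives are added. With private values and at least four alternatives, worst-case efficiency requires a price that grows with the population, and we identified the order of that price.

## Summary of supplementary materials

- Appendix A states standard tools and proves Lemma 4.2.
- Appendix B proves Theorem 5.1.
- Appendix C collects estimates that hold in every equilibrium.
- Appendix D proves Theorem 5.2.
- Appendices E and F prove the two parts of Theorem 5.3.
- Appendix G proves Proposition 5.6.

## A Standard tools

### A.1 Results from the literature

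Let $X$ be a sum of independent centered random variables, each at most $b$ in absolute value, and let $\sigma^2=\operatorname{Var}X>0$.

**Bernstein's inequality** (Boucheron et al., 2013). For $y>0$, $\ \Pr(X\ge y)\le\exp\big(-y^2/(2\sigma^2+2by/3)\big)$.

**Berry–Esseen theorem** (Feller, 1971, §XVI.5). For all $y$, $\ |\Pr(X\le\sigma y)-\Phi(y)|\le6b/\sigma$, where $\Phi$ is the standard normal distribution function.

We also use the elementary stability of the softmax that underlies the exponential mechanism (McSherry and Talwar, 2007):
$$p_k(x)\le e^{2\|x-x'\|_\infty}\,p_k(x').\tag{2}$$

### A.2 Proof of Lemma 4.2

For $v\in[0,1]^m$, the second derivative of $x\mapsto p(x)\cdot v$ in direction $z$ is
$$\sum_kp_k(v_k-p\cdot v)(z_k-p\cdot z)^2\le\tfrac14\big(\max_kz_k-\min_kz_k\big)^2\le\tfrac12\|z\|^2 .$$
Since $2c\ge1$, an agent's objective is strongly concave, whatever the others do. Its unique maximizer is its unique stationary point. The identity $\partial_k(p\cdot v)=\sum_{j\ne k}p_jp_k(v_k-v_j)$ gives (1). The right side of (1) sums to zero over $k$, and its absolute value is at most $\mathbb E[p_k(1-p_k)\mid v^i]\le1/4$. ∎

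## B Proof of Theorem 5.1

Let alternative 1 be optimal. Put $\delta=(T-W)/(2c)$, so that the relative loss is $\delta/\tau$, and put $\beta=(m-2)/(m-1)$. Summing (1) over the agents gives
$$2cA_k=p_k(V_k-W).\tag{3}$$

**Upper bound on the loss.** Let $a=A_1\ge0$ and $x=-\min_kA_k\ge0$. Applying (3) to alternative 1 and to a minimizer gives
$$\delta=ae^{-a}Z,\qquad xe^xZ\le\tau .$$
Since the tallies sum to zero, $Z\ge1$ and $a\le(m-1)x$. In particular $x\le\ell$ for large $\tau$.

If $m=2$, then $a=x$ and $Z\ge e^x$. Hence $xe^{2x}\le\tau$, so $x\le\ell/2$ and $\delta=x(1+e^{-2x})\le\ell/2+1$.

Let $m\ge3$. The tallies $A_2,\dots,A_m$ are at least $-x$ and sum to $-a$. By convexity, the sum of their exponentials is largest when all but one equal $-x$. Thus $Y=\max\{0,Z-e^a-m\}$ satisfies
$$Y\le e^{(m-2)x-a},\qquad xe^xY\le\tau,\qquad\delta\le ae^{-a}Y+O(\ell).$$
Fix $\eta\in(0,1)$. If $x\le(1-\eta)\ell/(m-1)$, then $Y\le\tau^{(1-\eta)\beta}=o((\tau/\ell)^\beta)$. Otherwise, multiply the first inequality by the $(m-2)$-th power of the second. This gives $Y^{m-1}\le e^{-a}(\tau/x)^{m-2}$, so
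$$ae^{-a}Y\le ae^{-am/(m-1)}\Big(\frac\tau x\Big)^\beta\le\frac{m-1}{em}\Big(\frac{(m-1)\tau}{(1-\eta)\ell}\Big)^\beta .$$
As $\eta$ is arbitrary, the upper bound follows.

**Matching instances.** For $m\ge3$, take $a=(m-1)/m$ and $A=(a,\,(m-2)x-a,\,-x,\dots,-x)$. For $m=2$, take $A=(x,-x)$. Define
$$V_k=2cZ\,(A_ke^{-A_k}+xe^x).$$
For large $x$ these numbers are nonnegative and $V_1$ is the largest. Also $W=2cZxe^x$, so (3) holds. The quantity $V_1/(2c)$ is continuous in $x$ and tends to infinity, so it takes every large value $\tau$.

Choose $b_1,\dots,b_n\in[0,1]$ with $b_1=1$ and $\sum_ib_i=T$. The values $v^i=b_iV/T$ and ballots $a^i=b_iA/T$ satisfy (1), so they form an equilibrium.

For $m=2$ we have $\tau\sim xe^{2x}$ and $\delta\sim x\sim\ell/2$. For $m\ge3$ we have $\tau\sim xe^{(m-1)x-a}$, so $x\sim\ell/(m-1)$ and
$$\delta\sim ae^{(m-2)x-2a}\sim ae^{-am/(m-1)}(\tau/x)^\beta .$$
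Both match the upper bound. ∎

## C Equilibrium estimates

Fix an equilibrium and define
$$\mu=\mathbb EA,\quad u=A-\mu,\quad\lambda=\|\mu\|_\infty,\quad s^2=\mathbb E\|u\|^2,\quad s_{jk}^2=\operatorname{Var}(A_k-A_j),$$
$$q_k=\mathbb Ep_k,\qquad w_{jk}=\mathbb E[p_jp_k],\qquad f_{kj}=\frac1{2c}\sum_iw^i_{jk}(v^i_k-v^i_j).$$
For a set $S$ of alternatives, $A_S,\mu_S,p_S,q_S$ denote sums over $S$, and
$$\pi_S=\mathbb E[p_S(1-p_S)]=\sum_{k\in S,\,j\notin S}w_{jk}.$$
By (1), $f_{kj}=-f_{jk}$ and $A_S=\sum_{k\in S,j\notin S}f_{kj}$. Since the tallies sum to zero, $Z\ge1$ and $\min_k\mu_k\le-\lambda/(m-1)$.

**Claim C.1 (Sensitivity bounds the votes).**

(a) $e^{-2}w_{jk}\le w^i_{jk}\le e^2w_{jk}$.

(b) $\operatorname{Var}f_{kj}\lesssim w_{jk}^2(\bar V_j+\bar V_k)/c^2$ and $|\mu_k|\lesssim\tau q_k$.

(c) $\sum_kq_k\bar V_k\le eW$ and $T-W\le\sum_kq_k(\max_j\bar V_j-\bar V_k)+2m\sqrt T$.

*Proof.* Resampling $v^i$ moves each tally by at most $1/2$. By (2), it changes each $p_k$ by a factor of at most $e$. This proves (a). It also gives $\mathbb E[p_k\mid v^i]\ge q_k/e$, and hence the first part of (c).

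Part (b) follows from (a), independence, and the inequalities $(v^i_k-v^i_j)^2\le|v^i_k-v^i_j|\le v^i_k+v^i_j$ and $w_{jk}\le q_k$. The second part of (c) follows from $\operatorname{Var}V_k\le\bar V_k\le T$. ∎

The next claim is an isoperimetric inequality in the spirit of Bobkov and Götze (1999). We prove it directly.

**Claim C.2 (An uncertain outcome is sensitive).** *For every $S$, $\ q_S(1-q_S)\lesssim(1+s)\pi_S$.*

*Proof.* Since $q_S(1-q_S)=\pi_S+\operatorname{Var}p_S$, it suffices to bound the variance. Let $h=p_S(1-p_S)$, and let $\mathcal F_i$ be generated by $v^1,\dots,v^i$. Consider the martingales $Y_i=\mathbb E[p_S\mid\mathcal F_i]$ and $H_i=\mathbb E[h\mid\mathcal F_i]$. Put $\sigma_i^2=\mathbb E\|a^i-\mathbb Ea^i\|^2$, so that $\sum_i\sigma_i^2=s^2$.

The derivative of $p_S$ in direction $z$ is $\sum_{k\in S,j\notin S}p_jp_k(z_k-z_j)$, which is at most $2h\|z\|_\infty$ in absolute value. Let $\hat a^i$ be an independent copy of $a^i$. By (2),
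$$|p_S(A^{-i}+a^i)-p_S(A^{-i}+\hat a^i)|\lesssim h(A^{-i})\,\|a^i-\hat a^i\|,$$
and $\mathbb E[h(A^{-i})\mid\mathcal F_i]=\mathbb E[h(A^{-i})\mid\mathcal F_{i-1}]\lesssim H_{i-1}$. Therefore
$$\mathbb E[(Y_i-Y_{i-1})^2\mid\mathcal F_{i-1}]\lesssim\sigma_i^2H_{i-1}^2 .$$

Let $\gamma=1/(1+s)$. Let $\nu$ be the first $i\ge0$ with $H_i>\gamma$, or $n$ if there is none. The maximal inequality gives $\Pr(\nu<n)\le\pi_S/\gamma$. Orthogonality of martingale increments gives
$$\mathbb E(Y_\nu-Y_0)^2\lesssim\sum_i\sigma_i^2\,\mathbb E[H_{i-1}^2\mathbf 1_{\nu\ge i}]\le s^2\gamma\pi_S .$$
Finally, $\operatorname{Var}p_S\le\Pr(\nu<n)+\mathbb E(Y_\nu-Y_0)^2\lesssim(1+s)\pi_S$. ∎

**Claim C.3 (Noise bounds the sensitivity).** *Let $j\ne k$, $D=A_k-A_j$ and $\psi(x)=e^x/(1+e^x)^2$. Then $p_jp_k\le\psi(D)$. If $U=\sum_iU_i$, where $U_i$ is a bounded centered function of $v^i$, then*
$$\mathbb E\psi(D)\lesssim\frac1{1+s_{jk}},\qquad\mathbb E[\psi(D)U^2]\lesssim\frac{\operatorname{Var}U}{1+s_{jk}} .$$

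*Proof.* We have $p_jp_k=(p_j+p_k)^2\psi(D)$. The two bounds are trivial if $s_{jk}\le1$, so assume $s_{jk}>1$.

Each agent contributes at most $1/4$ to $\operatorname{Var}D$. We can thus split the agents into two groups, each contributing at least $s_{jk}^2/4$. Write $D=D'+D''$ and $U=U'+U''$ accordingly. By Berry–Esseen, $D''$ lies in any given unit interval with probability $O(1/s_{jk})$. Since $\psi(x)\le e^{-|x|}$, it follows that $\sup_x\mathbb E\psi(x+D'')\lesssim1/s_{jk}$.

Conditioning on the first group gives the first bound, as well as $\mathbb E[\psi(D)U'^2]\lesssim\operatorname{Var}U'/s_{jk}$. Exchange the groups and use $U^2\le2U'^2+2U''^2$. ∎

**Claim C.4 (A welfare gap attracts votes).** *Let $S$ be a nonempty proper subset, and suppose that $g=\min_{k\in S}\bar V_k-\max_{j\notin S}\bar V_j\ge\ell\sqrt T$. For large $\tau$,*
$$\mu_S\ge\frac{\pi_Sg}{4c}-1,\qquad\Pr\Big(A_S<\frac{\pi_Sg}{8c}-1\Big)\le\tau^{-4}.$$

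*Proof.* Let $\mathcal E$ be the event that $|V_k-\bar V_k|>g/4$ for some $k$. Since $g\le T$, Bernstein's inequality gives $\Pr(\mathcal E)\le2me^{-\ell^2/C}$. For $k\in S$ and $j\notin S$,
$$V_k-V_j\ge g/2-\big(|V_k-\bar V_k|+|V_j-\bar V_j|\big)\mathbf 1_{\mathcal E}.$$
By (1) and Cauchy–Schwarz,
$$2c\mu_S=\sum_{k\in S,\,j\notin S}\mathbb E[p_jp_k(V_k-V_j)]\ge\pi_Sg/2-C\sqrt{T\Pr(\mathcal E)} .$$
As $\sqrt T/(2c)\le\tau$, the first bound follows.

By Claim C.1(a), $cA_S/\pi_S$ is a sum of independent terms of size $O(\|v^i\|_\infty)$, so its variance is $O(T)$. In the second event it falls at least $g/8$ below its mean. By Bernstein's inequality, this has probability at most $e^{-\ell^2/C}\le\tau^{-4}$. ∎

## D Proof of Theorem 5.2

Order the alternatives so that $\bar V_1\ge\dots\ge\bar V_m$. By Claim C.1(c), it suffices to prove
$$q_m(\bar V_{m-1}-\bar V_m)\lesssim\ell\sqrt{cT},\qquad\text{and, for }m=3,\qquad(1-q_1)(\bar V_1-\bar V_2)\lesssim\ell\sqrt{cT}.$$
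In each case we call the gap $g$, and we may assume $g\ge\ell\sqrt T$. Note also that $c\ell\le\ell\sqrt{cT}$.

**The worst alternative.** Apply Claim C.4 to $S=\{1,\dots,m-1\}$, and put $x=\pi_Sg/(8c)$. With probability at least $1-\tau^{-4}$ we have $A_m\le1-x$. In that event $p_m\le e^{1-x}$. Some other tally is also at least $-1$, so $1-p_m\gtrsim1$. Hence
$$\pi_S\le q_m\le e^{1-x}+\tau^{-4},\qquad q_m\lesssim\pi_S+\tau^{-4}.$$
Since $x\le\tau\pi_S$, the first bound gives $x\lesssim\ell$. The second then gives $q_mg\lesssim c\ell$.

**The best of three alternatives.** Apply Claim C.4 to $S=\{1\}$. We get $\mu_1\ge-1$ and $\pi_S\le4c(\lambda+1)/g$, and $A_1\ge-1$ with probability at least $1-\tau^{-4}$. In that event $\min\{A_2,A_3\}\le1/2$, so $p_2p_3\le e^2p_1(1-p_1)$. All three weights $w_{jk}$ are therefore $O(\pi_S+\tau^{-4})$, and Claim C.1(b) gives
$$s\lesssim(\pi_S+\tau^{-4})\sqrt T/c\lesssim(\lambda+1)/\ell .$$

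Suppose $\lambda\ge\ell$, and take $k$ with $\mu_k\le-\lambda/2$. By Claim C.1(b) and Bernstein's inequality,
$$\lambda\lesssim\tau q_k\le\tau\big(e^{-\lambda/4}+\Pr(u_k>\lambda/4)\big)\lesssim\tau e^{-\min\{\lambda,\ell^2\}/C}.$$
For large $\tau$ this forces $\lambda\lesssim\ell$. Thus in all cases $\lambda\lesssim\ell$ and $s\lesssim1$. Claim C.2 now gives
$$q_1(1-q_1)\lesssim c\ell/g .$$
Let $\eta\le1/2$ be a small absolute constant. If $q_1\ge\eta$, we are done. Assume $q_1<\eta$, so that $q_1\lesssim c\ell/g$.

The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\pm2u_k}\le e^{4s^2}$. Together with (2) and Jensen's inequality, this shows that $q_k\asymp p_k(\mu)$ for every $k$. Since $\mu_2+\mu_3=-\mu_1\le2\mu_1+3$, we get $q_2q_3\lesssim q_1^2$.

Write $\{j,k\}=\{2,3\}$ with $q_k\ge1/4$. Then $q_j\lesssim q_1^2<\eta^2$. For small enough $\eta$ this forces $\mu_k-\mu_j\ge3$. As $\mu_j+\mu_k\le1$, it follows that $\mu_j\le-1$. By Claim C.1(b),
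$$1\lesssim\tau q_j\lesssim\tau(c\ell/g)^2,$$
that is, $g\lesssim\ell\sqrt{cT}$. ∎

## E Proof of Theorem 5.3, part 1

Put $B=1+W/c^2$ and $M=(1+s)\lambda$. Claims E.1 and E.2 bound the noise in terms of the equilibrium welfare, which may be far smaller than $T$. Claim E.3 bounds the mean tallies.

**Claim E.1 (Noise from one pair).** $\operatorname{Var}f_{kj}\lesssim w_{jk}^2B+w_{jk}M$.

*Proof.* Assume $\bar V_k\ge\bar V_j$, and let $R=2e^4$. If $\bar V_k\le R^mW$, the claim follows from Claim C.1(b).

Otherwise, consider the $m$ disjoint intervals $[R^{-h-1}\bar V_k,\,R^{-h}\bar V_k)$ for $0\le h<m$. None contains $\bar V_k$, so one of them, say $[b/R,b)$, contains none of $\bar V_1,\dots,\bar V_m$. Here $b\asymp\bar V_k$ and $b>RW$. Let $S=\{k':\bar V_{k'}\ge b\}$, which contains $k$. By Claim C.1(c), $q_S\le e/R\le1/2$.

For $k'\in S$ and $j'\notin S$, Claim C.1(a) gives
$$2c\,\mathbb Ef_{k'j'}\ge w_{j'k'}\big(e^{-2}b-e^2b/R\big)=w_{j'k'}\,e^{-2}b/2 .$$
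Summing, $m\lambda\ge\mu_S\gtrsim\pi_Sb/c$. By Claim C.2,
$$w_{jk}\le q_S\lesssim(1+s)\pi_S\lesssim Mc/\bar V_k .$$
Hence $\operatorname{Var}f_{kj}\lesssim w_{jk}^2\bar V_k/c^2\lesssim w_{jk}M$. ∎

**Claim E.2 (Total noise).** $s^2\lesssim\sqrt B+\lambda$.

*Proof.* Claim C.3 gives $s_{jk}w_{jk}\lesssim1$. By the antisymmetry of $f$ and Claim E.1,
$$s^2=\sum_{j<k}\operatorname{Cov}(u_k-u_j,f_{kj})\lesssim\sum_{j<k}s_{jk}\big(w_{jk}\sqrt B+\sqrt{w_{jk}M}\big)\lesssim\sqrt B+(1+s)\sqrt\lambda .$$
Since $B\ge1$, the AM–GM inequality finishes the proof. ∎

**Claim E.3 (Mean tallies).** $\lambda\lesssim B^{1/4}+\max\{0,\ln(\tau\,\mathbb E[1/Z])\}$.

*Proof.* We may assume $\lambda\ge B^{1/4}/\delta^2$, where $\delta\le1/m$ is a small constant fixed below. Until then, implied constants do not depend on $\delta$. Put $y=\lambda/m^2\ge1$. By Claim E.2,
$$1+s\lesssim\delta y,\qquad\sqrt B\lesssim\delta y^2,\qquad M\lesssim\delta y^2.\tag{4}$$

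*Step 1: a trailing group.* The smallest $\mu_k$ is at most $-(m+1)y$. So one of the $m$ intervals $(-(h+1)y,-hy]$, $1\le h\le m$, contains no $\mu_k$. Let $S$ be the nonempty set of alternatives whose means lie below this interval. Then
$$\mu_k\le-2y\quad\text{and}\quad\mu_j-\mu_k\ge y\qquad\text{for }k\in S,\ j\notin S .$$
In particular,
$$p_k\le e^{-y}/Z\le e^{-y}\qquad\text{whenever }k\in S\text{ and }u_k\le y.\tag{5}$$

*Step 2: the trailing group has little noise.* Let $\sigma^2=\sum_{k\in S}\operatorname{Var}A_k$. We show that $\sigma<1$. Suppose instead that $\sigma\ge1$.

Take $k\in S$ and $j\ne k$, and let $D=A_k-A_j$. By (5), $p_jp_k\le\psi(D)u_k^2/y^2+e^{-y}$. We have $e^{-y}\lesssim y^{-3}$ and $1+s_{jk}\lesssim y$, so Claim C.3 gives
$$w_{jk}\lesssim\frac{\sigma^2}{y^2(1+s_{jk})}.\tag{6}$$
If $j\notin S$, then also $y^2\le(\mathbb ED)^2\le2(D-\mathbb ED)^2+2D^2$. Multiply by $\psi(D)$ and take expectations. Claim C.3 and the boundedness of $x^2\psi(x)$ give $w_{jk}\lesssim(1+s_{jk})/y^2$. Taking the geometric mean with (6),
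$$w_{jk}\lesssim\sigma/y^2\qquad\text{for }k\in S,\ j\notin S.\tag{7}$$

Let $\hat u_k=u_k\mathbf 1_{k\in S}$, and let $d_{jk}\le2\sigma$ be the standard deviation of $\hat u_k-\hat u_j$. Then $d_{jk}w_{jk}\lesssim\sigma^2/y^2$ for every pair. This follows from (6) if both indices are in $S$, from (7) if exactly one is, and from $d_{jk}=0$ if neither is. By Claim E.1 and (4),
$$\sigma^2=\sum_{j<k}\operatorname{Cov}(\hat u_k-\hat u_j,f_{kj})\lesssim\frac{\sigma^2\sqrt B}{y^2}+\sqrt{\frac{\sigma^3M}{y^2}}\lesssim\sqrt\delta\,\sigma^2 .$$
This is impossible for small $\delta$.

*Step 3: the trailing group rarely wins.* Take $k\in S$. By (5) and Chebyshev's inequality,
$$q_k\le\operatorname{Var}(A_k)/y^2+e^{-y}\,\mathbb E[1/Z].\tag{8}$$
Step 2 therefore gives $q_k\lesssim y^{-2}$. By Claim E.1 and (4),
$$\operatorname{Var}A_k\lesssim q_k^2B+q_kM\lesssim\delta y^2q_k .$$
Fix $\delta$ small enough for Step 2 and for the first term on the right of (8) to be at most $q_k/2$. Then $q_k\le2e^{-y}\mathbb E[1/Z]$. Finally, $1\le|\mu_k|\lesssim\tau q_k$ by Claim C.1(b). Thus $e^y\lesssim\tau\,\mathbb E[1/Z]$, which proves the claim. ∎

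**Proof of part 1.** Let $\eta\in(0,1/4)$ be a small constant fixed below, and put $\varepsilon=\eta^4$. Implied constants do not depend on $\eta$. Assume $W\le\varepsilon c^2\ell^4$, so that $B^{1/4}\le1+\eta\ell$. Since $Z\ge1$, Claims E.2 and E.3 give
$$\lambda\lesssim\ell,\qquad s\lesssim\eta\ell+\sqrt\ell .$$

Order the alternatives so that $\bar V_1\ge\dots\ge\bar V_m$. Let $r$ be the first index with $\bar V_r-\bar V_{r+1}>T\tau^{-\eta}$, or $r=m$ if there is none. Put $S=\{1,\dots,r\}$. By Claim C.1(c),
$$1-W/T\lesssim\tau^{-\eta}+(1-q_S).\tag{9}$$
If $r=m$, this gives $W\ge(1-\tau^{-\varepsilon})T$ for large $\tau$.

Let $r<m$. Claim C.4 applies because $T\tau^{-\eta}\ge\ell\sqrt T$, and it gives $\pi_S\lesssim\ell\tau^{\eta-1}$. By Claim C.2,
$$\min\{q_S,1-q_S\}\lesssim\ell^2\tau^{\eta-1}.$$
If $q_S\ge1/2$, then (9) again gives the result.

It remains to exclude $q_S<1/2$. By Claim C.4, $A_S\ge-1$ with probability at least $1-\tau^{-4}$, and in that event $p_S\ge1/(eZ)$. Therefore
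$$\tau\,\mathbb E[1/Z]\le\tau(eq_S+\tau^{-4})\lesssim\ell^2\tau^\eta.\tag{10}$$
Claim E.3 now gives $\lambda+s\le C\eta\ell+o(\ell)$. Since $Z\le me^{\lambda+\|u\|}$, Jensen's inequality yields
$$\tau\,\mathbb E[1/Z]\ge\tau e^{-\lambda-s}/m\ge\tau^{1-C\eta-o(1)} .$$
Fix $\eta$ with $(C+1)\eta<1$. For large $\tau$, this contradicts (10). ∎

## F Proof of Theorem 5.3, part 2

Condition (1) is linear in the values. We therefore choose the ballots first, and then solve for values that make them an equilibrium.

**The ballots.** Call three of the alternatives $\circ,+,-$, and let $G$ be the set of the other $r=m-3$. Let $\kappa\in(0,1)$ be a small constant fixed below, and put
$$n=\lceil4T\rceil,\qquad\theta=\frac\kappa{c\ell},\qquad\rho=\frac{\ell^2}{n\theta^2}=\frac{c^2\ell^4}{\kappa^2n}\le\frac14 .$$
Each agent independently has type $t=1$ or $t=-1$ with probability $\rho/2$ each, and type $t=0$ otherwise. For a parameter $\alpha\in[0,1]$, type $t$ casts the zero-sum ballot
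$$a_g=\frac\alpha{rn}\ \ (g\in G),\qquad a_\circ=\frac{2\ell-\alpha}n,\qquad a_\pm=-\frac\ell n\pm t\theta .$$
The tallies are $A_g=\alpha/r$, $A_\circ=2\ell-\alpha$ and $A_\pm=-\ell\pm X$, where $X=\theta\sum_it_i$ has variance $\ell^2$. In every realization,
$$p_g\le e^{A_g-A_\circ}\le e^2\tau^{-2}\qquad(g\in G).\tag{11}$$

Let $w^t_{jk}=\mathbb E[p_jp_k\mid t_i=t]$. The contribution $X'$ of the other agents to $X$ has variance $\ell^2(n-1)/n$, and its summands are bounded by $\theta\le2/\ell$. By Berry–Esseen,
$$\Pr(|X'-3\ell|\le1)\ge\frac1{C\ell}-\frac C{\ell^2}\gtrsim\frac1\ell .$$
In this event $|A_+-A_\circ|\le3$ and all other tallies are below $A_\circ$, so $p_\circ p_+\gtrsim1$. The same argument applies to $-$. Hence, for all $t$ and $\alpha$, and with a constant independent of $\kappa$,
$$w^t_{\circ+}\gtrsim1/\ell,\qquad w^t_{\circ-}\gtrsim1/\ell.\tag{12}$$

**The values.** For each type, (1) is a linear system in the value vector. Its matrix is the Laplacian of a complete graph with positive weights $w^t_{jk}$. Since the ballot sums to zero, there is a unique solution $v(t)$ with $\min_kv_k(t)=0$. This solution is continuous in $\alpha$, and by symmetry it is constant on $G$.

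Fix $t$ and drop it from the notation. Let $g\in G$ and $\omega=w_{g\circ}+w_{g+}+w_{g-}$. The equation for $g$ reads
$$v_g=\tilde v+y,\qquad\tilde v=\frac{w_{g\circ}v_\circ+w_{g+}v_++w_{g-}v_-}\omega,\qquad y=\frac{2c\alpha}{rn\omega}\ge0 .$$
The equation for $+$ then becomes
$$w_{\circ+}(v_+-v_\circ)+w_{+-}(v_+-v_-)+rw_{g+}(v_+-\tilde v)=2ca_++rw_{g+}y,$$
where $0\le rw_{g+}y\le2c/n$.

Let $z=\max\{|v_+-v_\circ|,|v_--v_\circ|\}$. Suppose the maximum is attained at $+$; the other case is symmetric. Then $v_+$ is the largest or the smallest of $v_\circ,v_+,v_-$, so the three terms on the left have the same sign. By (12),
$$z(t)\lesssim c\ell\Big(\frac{\ell+1}n+|t|\theta\Big)\lesssim\frac{c\ell^2}n+\kappa|t|.\tag{13}$$
We have $c\ell^2/n\le\ell^2/\tau$. So we can fix $\kappa$ such that $z(t)\le1/100$ for large $\tau$. Since $y\ge0$, the minimum value 0 is attained among $\circ,+,-$. Consequently,
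$$0\le v_\circ(t),v_\pm(t)\le2z(t)\le\tfrac1{50},\qquad y(t)\le v_g(t)\le y(t)+\tfrac1{50}.\tag{14}$$

**The choice of $\alpha$.** At $\alpha=0$, the optimal welfare is at most $n/50<T$. At $\alpha=1$, (11) gives $\omega\le e^2\tau^{-2}$, so $y(t)\gtrsim\tau$ and the optimal welfare exceeds $T$. By continuity, some $\alpha$ makes it exactly $T$. For this $\alpha$, (14) gives
$$\min_ty(t)\le T/n\le\tfrac14,\qquad\max_ty(t)\ge T/n-\tfrac1{50}\ge0.18 .$$
By (2), the three numbers $y(t)$ are within a factor $e^{8\theta}\le2$ of each other. They therefore lie in $[0.09,0.5]$. So all values lie in $[0,1]$, and every type strictly prefers $G$ to $\circ,+,-$.

By the proof of Lemma 4.2, each type's ballot is its unique best response. In particular the three value vectors are distinct, and the profile is an equilibrium.

**Welfare.** By (11), (13) and (14),
$$W\le nre^2\tau^{-2}+2n\,\mathbb Ez(t)\lesssim c/\tau+c\ell^2+n\rho\lesssim c^2\ell^4 .$$
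This proves part 2. Together with part 1 and the trivial bound $\mathrm{PoA}_m\le1$, it gives the displayed formula of Theorem 5.3. ∎

## G Proof of Proposition 5.6

Call the favorite $0$ and the other alternatives $1,\dots,r$, where $r=m-1\ge6$. An agent has type $t$ if her value for alternative $t$ is $\eta$. Consider the ballots
$$a_0=\alpha,\qquad a_k=\theta\big(\mathbf 1_{k=t}-\tfrac1r\big)-\tfrac\alpha r\quad(1\le k\le r),$$
with $(\alpha,\theta)\in Q=[0,1/n]\times[\theta_0,1]$ and $\theta_0=n^{-0.26}$.

By symmetry, the right side of (1), divided by $2c$, is a ballot of the same form. Its parameters $(\alpha',\theta')$ do not depend on the type and are continuous in $(\alpha,\theta)$. For any $k\notin\{0,t\}$, and with weights conditioned on type $t$,
$$2c\alpha'=\sum_{j\ge1}w^t_{0j}-\eta w^t_{0t},\qquad2c\theta'=\eta r\,w^t_{tk}+w^t_{0k}-(1-\eta)w^t_{0t}.$$
In particular $0\le\alpha'\le\mathbb E[p_0\mid t]$. Also $\theta'\le1/2$, because each coordinate of the new ballot is at most $1/4$ in absolute value.

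Let $N_1,\dots,N_r$ count the types of the other agents, and put $\bar N=(n-1)/r$. Then $A_0\in[0,1]$ and $A_j=\theta(N_j-\bar N)+O(1)$ for $j\ge1$. By Stirling's formula, every count vector has probability $O(n^{-(r-1)/2})$. This order is attained whenever all counts are within $4\sqrt n$ of $\bar N$.

**The favorite rarely wins.** We have $\max_j(N_j-\bar N)\ge r^{-2}\sum_{j<r}|N_j-\bar N|$. Hence, throughout $Q$,
$$\mathbb E[p_0\mid t]\lesssim n^{-(r-1)/2}\Big(\sum_{h\in\mathbb Z}e^{-\theta|h-\bar N|/r^2}\Big)^{r-1}\lesssim(\theta\sqrt n)^{-(r-1)}\le n^{-6/5}.\tag{15}$$
So $\alpha'\le1/n$ for large $n$.

**The contest among the others persists.** Let $\theta=\theta_0$. Consider the count vectors for which

- $N_t-\bar N\in[\sqrt n,2\sqrt n]$,
- $0\le N_t-N_k\le1/\theta_0$, and
- $r-3$ specified further counts lie in $[\bar N-\sqrt n/r,\bar N]$.

For large $n$, the remaining count lies in $[\bar N-4\sqrt n,\bar N]$. There are $\gtrsim n^{(r-2)/2}/\theta_0$ such vectors, and $p_tp_k\gtrsim1$ on each. Thus $w^t_{tk}\gtrsim1/(\theta_0\sqrt n)=n^{-0.24}$. Together with (15), this gives $\theta'>\theta_0$ for large $n$.

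**The equilibrium.** The continuous map $(\alpha,\theta)\mapsto(\alpha',\max\{\theta',\theta_0\})$ sends $Q$ into itself, so it has a fixed point by Brouwer's theorem. By the previous paragraph, the fixed point has $\theta>\theta_0$. Hence $(\alpha',\theta')=(\alpha,\theta)$, and (1) holds. This is a symmetric equilibrium, and by (15) it selects the favorite with probability $O(n^{-6/5})$. ∎
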